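# The Tensor Order of Universal Message Passing for Algebraic Matrix Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks for general matrix groups store tensors in their hidden layers, and their cost grows quickly with the order of these tensors. We determine the order that message passing on $N$ points needs to be universal, for every real algebraic matrix group and every tensor type of input. Our networks run on the complete graph, keep their states at the nodes, and may use any number of channels and any equivariant message and update maps.

For pairwise messages the least order is bounded, $\Theta(\sqrt N)$ or $\Theta(N)$. The weights of a maximal compact torus on the input decide which case occurs. If this torus has dimension $r$, then messages among $\nu\ge2$ nodes give all scalar outputs at bounded order, for every input type, exactly when $\nu>r$. For arbitrary tensor outputs the condition is $r\le1$, whatever $\nu$ is. The upper bounds rest on a reduction from the group to its torus.

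These results concern exact representation by possibly discontinuous maps. For compact groups they also hold for uniform approximation of continuous functions by continuous networks.

## 1. Introduction

Tensor representations give a common language for equivariant learning. EMLP (Finzi et al., 2021) uses them to handle arbitrary matrix groups. G-RepsNet (Basu et al., 2024) keeps the same data types while replacing the equivariant bases by cheap tensor operations.

It is less clear which tensors such a network needs. Basu et al. show that first-order features are universal for an ordered list of vectors under the orthogonal group. They also build a first-order message passing network for particles. There the input is unordered, and a node learns about the others only through a sum of tensors, so their universality argument does not apply.

Universality for unordered points is known when the order is unbounded (Dym & Maron, 2021). Recently, Dym et al. (2026) showed that scalars and vectors suffice for invariant functions of points in $\mathbb R^3$ under $SO(3)$. One might hope that bounded order is enough for other groups and data types as well.

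We determine exactly when it is enough for pairwise messages, and how fast the order must grow otherwise. Let $G$ be a real algebraic matrix group and let $\mathbb T\subseteq G$ be a maximal compact torus, of dimension $r$. In the model of §4, which allows arbitrary equivariant local maps, our contributions are as follows.

1. **A trichotomy.** For pairwise messages and any input type, the least universal order is bounded, $\Theta(\sqrt N)$ or $\Theta(N)$. A linear independence test on the weights of $\mathbb T$ decides the case (Theorem 1).
2. **The body order that replaces tensor order.** Messages among $r+1$ nodes give all scalar outputs at bounded order. For $2\le\nu\le r$, messages among $\nu$ nodes need order $\Theta(N)$ for some input type (Theorem 2).
3. **A gap between scalar and tensor outputs.** If $r\ge2$, no body order gives bounded tensor order for all input and output types. A family of networks can therefore compute every invariant and still miss equivariant functions of fixed output order (Theorem 3).
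4. **A reduction to the torus.** Up to a constant factor in the order, whatever $G$-equivariant message passing fails to distinguish, some conjugate of $\mathbb T$ also fails to distinguish (Theorem 4).

In particular, bounded order suffices for all tensor data types under the rotation and Euclidean groups of $\mathbb R^3$ and under the Lorentz and Poincaré groups. Matrix inputs under $O(4)$ already require linear order.

## 2. Related Works

**Universality at high order.** Dym & Maron (2021) prove universality of rotation equivariant point cloud networks as the order grows. Hordan et al. (2026) give quantitative degree bounds for separating point clouds.

**Completeness at low order.** Distance-based message passing is incomplete in $\mathbb R^3$ (Pozdnyakov & Ceriotti, 2022), while vector features separate generic inputs (Sverdlov & Dym, 2025). Bökman et al. (2022) obtain universality in the plane. Delle Rose et al. (2023) obtain completeness in all dimensions with states on tuples of points. The closest result is that of Dym et al. (2026), who show that four layers with scalar and vector channels are complete for $SO(3)$. Their constants are explicit and ours are not. In exchange, we treat all algebraic matrix groups, tensor inputs and tensor outputs, and we prove matching lower bounds.

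**Symmetric inputs.** Joshi et al. (2023) identify tensor order and body order as design parameters. They and Cen et al. (2024) observe that low-order features degenerate on rotationally symmetric inputs. Our lower bounds combine this observation with twisting in the style of Cai et al. (1992).

**Ideas used in the proofs.** Closest pairs and packing bounds are standard in congruence testing (Alt et al., 1988; Kim & Rote, 2016). That finite groups cannot approximate a nonabelian connected compact group goes back to Turing (1938). The number $r+1$ is a Helly bound of the kind studied by Domokos & Szabó (2011). We handle finite ambiguities by running parallel copies, as G-RepsNet does for regular representations. We obtain equivariant approximations by averaging, as in Yarotsky (2022).

## 3. Group and Representation Theory

An **algebraic matrix group** is a finite-index subgroup of a subgroup of $GL_d(\mathbb R)$ defined by polynomial equations. Every compact matrix group is algebraic. We do not assume reductivity.

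We write $T_j$ for a tensor product of $j$ factors, each equal to $\mathbb R^d$ or its dual. Thus $T_0$ denotes scalars. A **feature space of order $k$** is a finite direct sum of spaces $T_j$ with $j\le k$. A **data type** is a $G$-invariant subspace of a feature space.

We use the following standard facts (Hochschild, 1965; Bredon, 1972; Bröcker & tom Dieck, 1985; Onishchik & Vinberg, 1990).

- **(F1)** In an algebraic matrix group $H$, every compact subgroup lies in a maximal one. Maximal compact subgroups are conjugate, and so are maximal compact tori. If $H$ acts by isometries on an invariant subspace $E$ of a feature space, its image in $O(E)$ is compact, and every maximal compact subgroup maps onto that image. A surjection of compact Lie groups maps maximal tori onto maximal tori.
- **(F2)** A compact Lie group has finitely many conjugacy classes of stabilizers in any finite-dimensional representation. If $K\subseteq O(E)$ is compact, then every finite-dimensional real representation of $K$, and every quotient $K/H$ by a closed subgroup, embeds equivariantly in a finite direct sum of tensor powers of $E$.
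- **(F3)** (Jordan) Every finite subgroup of $U(s)$ has an abelian subgroup whose index is bounded in terms of $s$.

Fix a maximal compact torus $\mathbb T\subseteq G$. Its dimension $r(G)$ is the **compact rank**. We write its character group $\widehat{\mathbb T}\cong\mathbb Z^{r(G)}$ additively and give it the Euclidean norm. Taking annihilators, written $\perp$, matches closed subgroups of $\mathbb T$ with subgroups of $\widehat{\mathbb T}$ and exchanges intersections with sums. Every homomorphism from a subgroup of $\widehat{\mathbb T}$ to the unit circle is evaluation at some $t\in\mathbb T$.

A real representation of $\mathbb T$ is a sum of fixed lines and **weight planes**. A weight plane is a copy of $\mathbb C$ on which $t$ acts by $\chi(t)$, and we call $\pm\chi$ **weights**. A complex number transforming in this way is a **feature of type $\chi$**.

The weights of $\mathbb R^d$ generate $\widehat{\mathbb T}$. Hence, for a constant $C$, weights in order $k$ have norm at most $Ck$, and features of type $\chi$ can be stored in order at most $C|\chi|$.

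The nonzero weights of a data type $V$ lie on finitely many lines through the origin. Let $m(V)$ be the number of these **weight lines**, and let $n(V)$ be the dimension of their span.

## 4. Message Passing Architecture

### 4.1 Input and Output Representations

Fix data types $V$ and $U$. A **cloud** is a tuple $X=(x_1,\dots,x_N)\in V^N$, with repetitions allowed. A **target** is a map $F:V^N\to U^N$ that is equivariant under $G$ and under permutations of the nodes. Thus $F(X)_i$ depends only on $x_i$ and the multiset of points. An invariant function is a target with the same scalar at every node.

### 4.2 Neural Processing

A network of **body order** $\nu\ge2$ starts from $h_i^0=x_i$ and applies layers

$$
h_i^{l+1}=\psi_l\Big(h_i^l,\ \sum_{j_2,\dots,j_\nu=1}^N\phi_l(h_i^l,h_{j_2}^l,\dots,h_{j_\nu}^l)\Big).
$$

The **local maps** $\phi_l,\psi_l$ are arbitrary $G$-equivariant maps. The network has **order** $k$ if all states and messages lie in feature spaces of order $k$. The order measures what is stored and sent. We do not charge for channels or for evaluating the local maps.

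The G-RepsGNN of Basu et al., with edge attributes computed from node inputs, is an example with $\nu=2$ and $k=1$.

Let $k_\nu(N;V,U)$ be the least order at which networks compute every target exactly. All implied constants below may depend on $G,V,U,\nu$, but not on $N$.

### 4.3 Properties

Throughout, $G$ is an algebraic matrix group.

**Theorem 1 (pairwise messages).** *If $U$ contains the scalars, then*

$$
k_2(N;V,U)=
\begin{cases}
O(1)&\text{if } m(V)=n(V)\le2,\\
\Theta(\sqrt N)&\text{if } m(V)=n(V)\ge3,\\
\Theta(N)&\text{if } m(V)>n(V).
\end{cases}
$$

*The lower bounds already hold for invariant functions.*

**Theorem 2 (scalar outputs).** *Let $\nu\ge2$. If $\nu>n(V)$, then $k_\nu(N;V,T_0)=O(1)$. If $V$ has a minimal linearly dependent set of more than $\nu$ weights, then $k_\nu(N;V,T_0)=\Theta(N)$. Consequently, $k_\nu(N;V,T_0)$ is bounded for every $V$ if and only if $\nu>r(G)$.*

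**Theorem 3 (tensor outputs).** *Let $\nu\ge2$. Then $k_\nu(N;V,U)$ is bounded for all $V,U$ if and only if $r(G)\le1$. If $r(G)\ge2$, there are $V,U$, depending on $\nu$, with $k_\nu(N;V,U)=\Omega(N^{1/(\nu+1)})$.*

**Depth and continuity.** All upper bounds are attained at a depth independent of $N$. All lower bounds hold at every depth and width. For compact $G$, the three theorems remain true if the local maps must be continuous and the task is to approximate continuous targets uniformly on compact sets.

**Reduction to the torus.** Write $(X,i)\equiv^G_{k,\ell}(Y,j)$ if every $G$-equivariant network of order $k$ and depth at most $\ell$ gives node $i$ of $X$ the same state as node $j$ of $Y$. The body order is fixed throughout.

**Theorem 4.** *There is a constant $C=C(G,V)$ such that, for all $N$, all $\ell$, and all $k\ge1$ no smaller than the order of $V$,*

$$
(X,i)\equiv^G_{Ck,\ \ell+C}(Y,j)
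\quad\Longrightarrow\quad
(gX,i)\equiv^{\mathbb T}_{k,\ell}(gY,j)\ \text{ for some } g\in G.
$$

The main idea is that a finite cloud can imitate the symmetry of a torus, as a regular polygon does, but cannot imitate a connected nonabelian symmetry against message passing. A network therefore finds a tensor of bounded order that breaks such a symmetry, and continues with the stabilizer of that tensor. Once only a torus remains, universality becomes a question about short vectors in lattices of characters.

Appendix A relates $\equiv$ to universality, Appendix B proves Theorem 4, and Appendices C and D prove the upper and lower bounds.

## 5. Applications

### 5.1 Pairwise Messages

Theorem 1 gives the following orders. Translations are represented in homogeneous coordinates.

| Group | Input at each node | Weight lines | Order |
|---|---|---|---|
| $O(3)$, $E(3)$, $GL_3(\mathbb R)$, $O(1,3)$, Poincaré | any tensors | at most one | $O(1)$ |
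| $O(5)$ | vectors | two, independent | $O(1)$ |
| $O(d)$, $d\ge4$ | matrices | include $e_1,e_2,e_1+e_2$ | $\Theta(N)$ |
| $U(s)$, $s\ge3$ | $\mathbb C^s$ | $s$, independent | $\Theta(\sqrt N)$ |
| $Sp(2s,\mathbb R)$, $s\ge3$ | $\mathbb R^{2s}$ | $s$, independent | $\Theta(\sqrt N)$ |
| $SU(s)$, $s\ge3$ | $\mathbb C^s$ | $s$, dependent | $\Theta(N)$ |

The three continuous groups tested by Basu et al. therefore behave differently. For $O(3)$ and $O(1,3)$ the order is bounded for every data type. For $O(5)$, adding a matrix to each node changes it from bounded to linear.

### 5.2 Higher Body Order

For $O(d)$ with matrix inputs, put $s=\lfloor d/2\rfloor\ge2$. The weights

$$
2e_1,\ e_1-e_2,\ \dots,\ e_{s-1}-e_s,\ 2e_s
$$

form a minimal dependent set. By Theorem 2, scalar outputs need order $\Theta(N)$ for $2\le\nu\le s$ and bounded order for $\nu>s$. For $SU(s)$ on $\mathbb C^s$, with $s\ge3$, they need order $\Theta(N)$ for $2\le\nu<s$ and bounded order for $\nu\ge s$.

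## 6. Conclusion

The tensor order that message passing needs is governed by a maximal compact torus. Compact rank at most one is exactly the condition under which bounded order works for all input and output types.

Our constants are not explicit, and we do not bound the number of channels. The upper bounds use general equivariant local maps, and for noncompact groups we make no continuity claim. For $\nu\ge3$, we do not determine the growth rate for every individual pair $V,U$.

## Appendix A. Additional Definitions and Lemmas

Networks can retain earlier states and can be run in parallel. Every body order simulates the smaller ones. An equivariant map defined on an invariant subset is extended by zero. A **global feature** is a sum $\sum_j\phi(h_j)$, which every node can receive. To draw conclusions from $(X,i)\equiv(Y,j)$, we may use networks designed for these two clouds.

The **moments** of a finite multiset of vectors are the tensors $\sum_y y^{\otimes p}$, for $p\ge0$.

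**Lemma 1.**

*(a) A multiset of size at most $N$ is determined by its moments with $p\le N$.*

*(b) Suppose a multiset has at most $b$ distinct points. A connected linear group that fixes its moments with $p\le2b$ fixes each point.*

*(c) Given a set $A$ of at most $b$ vectors, a vector-valued function $f$ on $A$ is determined by*

$$
\operatorname{enc}(f)=\Big(\sum_{a\in A}a^{\otimes p}\otimes f(a)\Big)_{0\le p<b}.
$$

*This encoding is linear in $f$ and equivariant in $(A,f)$.*

*Proof.* For (a), compare two multisets using a linear functional that is injective on their union, and apply Newton's identities.

For (b), the polynomial $\prod_a\|y-a\|^2$, with $a$ ranging over the distinct points, sums to zero on the multiset. It therefore sums to zero on every image of the multiset under the group. So the group permutes the points, and by connectedness it fixes them.

For (c), use interpolation by polynomials of degree less than $b$. ∎

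**Lemma 2.** *Let $\ell\ge1$ and let $k$ be at least the orders of $V$ and $U$. Suppose that $(X,i)\equiv^G_{k,\ell}(Y,j)$ always implies $F(X)_i=F(Y)_j$. Then a network of order $k$ and depth $2\ell$ computes $F$. If $G$ is compact and $F$ is continuous, continuous networks of order $k$ and depth $\ell$ approximate $F$ uniformly on compact sets.*

*Proof.* By induction on $l$, we build a network of depth $2l$ whose state determines the state of every network of order $k$ and depth $l$. Suppose $h$ is such a state. Every other state at depth $l$ is then an equivariant function of $h$.

Let $W$ be the sum of all tensor spaces of order at most $k$. Give each $G$-orbit $o$ of $\nu$-tuples of states a distinct real code. An equivariant map $o\to W$ is determined by its value at one point. So we can choose $\dim W$ such maps $b_{o,s}$ that span all of them.

In one layer, node $i$ receives power sums of the codes of its tuples $(h_i,h_{j_2},\dots,h_{j_\nu})$. From these it learns the sorted list of orbits that occur, which has length at most $N^{\nu-1}$. In a second layer it receives, for each position in this list and each $s$, the sum of $b_{o,s}$ over its tuples in that orbit.

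On an orbit $o$, each tensor channel of any message is a linear combination of the $b_{o,s}$, with coefficients depending only on $o$. Hence the new state determines every sum of messages, which completes the induction. At depth $2\ell$, the value $F(X)_i$ is a well-defined equivariant function of the state, and we absorb this function into the last update.

Now let $G$ be compact. On two given clouds, each local map is evaluated on finitely many orbits. These are disjoint compact sets, and the map is continuous on each. Tietze extension followed by averaging over $G$ gives a continuous equivariant map with the same values there. So continuous networks define the same relation $\equiv$.

Let $\mathcal K\subset V^N$ be compact, and enlarge it to be $G$-invariant. By Stone–Weierstrass on $\mathcal K\times\{1,\dots,N\}$, the value $F(X)_i$ is uniformly close to $p(h_i)$. Here $p$ is a polynomial and $h$ concatenates finitely many continuous networks. Replacing $p(u)$ by $\int_G g^{-1}p(gu)\,dg$ makes it equivariant without increasing the error in an invariant norm. ∎

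## Appendix B. Proof of the Reduction to a Torus

### B.1 Compact Groups

In this subsection $K\subseteq O(E)$ is compact, clouds lie in $E$, and order is measured in tensor powers of $E$. "Bounded" means bounded in terms of $(K,E)$. We write $K'$ for the commutator subgroup.

**Lemma 3.** *Let $K$ be connected, and suppose some point of $X$ is not fixed by $K'$. Then a network of bounded order and depth has a global feature whose value at $X$ is not fixed by $K$.*

*Proof.* **Step 1: closest pairs.** We proceed in stages. At stage $s$, each node has a state $u_i$ in a feature space $W_s$ that depends only on $E$ and $s$. We also have an orbit $O\subset W_s$ that contains some $u_i$ and on which $K'$ acts nontrivially. Nodes with state in $O$ are called *active*. Initially $u_i=x_i$.

For $u\in O$, let $\mathfrak h(u)\subset E\otimes E$ be the Lie algebra of its stabilizer. We identify it with its orthogonal projector, an element of $E^{\otimes4}$. These projectors form one $K$-orbit.

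There is a $\delta_0>0$, depending only on $K$ and $W_s$, with the following property:

$$
\mathfrak h\ne\mathfrak h'\text{ in this orbit, and }\exp\mathfrak h\text{ fixes }\mathfrak h'
\quad\Longrightarrow\quad
\|\mathfrak h-\mathfrak h'\|\ge\delta_0. \tag{1}
$$

To see this, note that the tangent space to the orbit at $\mathfrak h$ is $\mathfrak k/\mathfrak n$, where $\mathfrak k$ is the Lie algebra of $K$ and $\mathfrak n$ is the normalizer of $\mathfrak h$. A tangent vector fixed by the compact group $\exp\mathfrak h$ lifts to a fixed vector of $\mathfrak k$. That vector centralizes $\mathfrak h$, so it lies in $\mathfrak n$. Thus there are no nonzero fixed tangent vectors, and $\mathfrak h$ is an isolated fixed point. By (F2), only finitely many orbits of projectors arise from $W_s$. This proves (1).

Let $\mathcal H$ be the set of projectors of the active nodes. Stop if $\mathcal H$ is a single point or if its minimum distance $\delta$ is at least $\delta_0$.

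Otherwise, by packing, each element of $\mathcal H$ has at most $b=3^{\dim E^{\otimes4}}$ others at distance $\delta$. Each active node $i$ appends to its state the moments, with $p\le2b$, of the multiset

$$
\{\mathfrak h(u_j): j\text{ active},\ \|\mathfrak h(u_j)-\mathfrak h(u_i)\|=\delta\}.
$$

The other nodes append zeros. Choose an active node for which this multiset is nonempty, and let the new $O$ be the orbit of its new state.

By Lemma 1(b), the identity component of the new stabilizer fixes a projector at distance $\delta<\delta_0$ from $\mathfrak h(u_i)$. By (1), its dimension is smaller than that of the old stabilizer. So we stop after at most $\dim K$ stages.

When we stop, $|\mathcal H|$ is bounded by packing. Take the moments of the active projectors, with $p\le2|\mathcal H|$, as global features. If $K$ does not fix them, we are done. Otherwise Lemma 1(b) shows that each $\mathfrak h(u_i)$ is an ideal.

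The stabilizers in $O$ then share a normal identity component $H$. We can write $O\cong Q/\Phi$, where $Q=K/H$ and $\Phi$ is the finite stabilizer of a base point $o$. The connected group $Q$ is nonabelian, because $K'$ acts nontrivially on $O$. By (F2), we can choose $o$ so that $(H,\Phi)$ belongs to a finite list independent of $X$.

**Step 2: selecting one orbit of a finite group.** Let $\mu$ be the multiset of active states and let $\Gamma=\{q\in Q:q\mu=\mu\}$. This group is finite, since it permutes finitely many points with finite stabilizers.

Embed $Q$ in a feature space by (F2). For $u\in O$, the set $A(u)=\{q:qo=u\}$ has $|\Phi|$ elements. An active node with state $v$ sends to an active node with state $u$ the encoding, from Lemma 1(c), of

$$
A(u)\ni q\longmapsto\big(\text{monomials of degree at most }N\text{ in the coordinates of }q^{-1}v\big).
$$

These monomials are stored as scalars, because $(gq)^{-1}(gv)=q^{-1}v$. So the message is equivariant and has bounded order.

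From the sum of its messages, the receiving node recovers the invariant set $\{q^{-1}\mu:q\in A(u)\}$. Two active states give the same set exactly when they lie in the same $\Gamma$-orbit. Fix an active state $u_0=q_0o$. The network can now sum over exactly the nodes whose state lies in $\Gamma u_0$.

**Step 3: Jordan's theorem.** Fix an irreducible unitary representation $\pi$ of $Q$ of dimension at least two. Let $Q$ act on matrices by conjugation through $\pi$.

By (F3), an abelian subgroup of $\pi(\Gamma)$ has index at most a constant $J$. This subgroup preserves a line. The projector $P$ onto that line has a $\Gamma$-orbit $P_1,\dots,P_J$, listed with repetitions if necessary. Define a function on $O$ by

$$
f(qo)=\prod_{\varphi\in\Phi}\ \prod_{a=1}^J\big\|(q\varphi q_0^{-1})\cdot P-P_a\big\|^2.
$$

It is nonnegative and vanishes on $\Gamma u_0$. Each factor is real analytic on the connected group $Q$. No factor is identically zero, because $\pi$ is irreducible. Hence $f$ has positive mean.

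Let $\mathcal P$ be the space of functions on $Q/\Phi$ that are polynomials of degree at most $4J|\Phi|$ in the real and imaginary parts of the entries of $\pi(q)$. It is a finite-dimensional representation that contains $f$ and depends only on $(H,\Phi)$. By (F2), $\mathcal P^*$ embeds in a feature space of bounded order. So the functional

$$
\mathcal P\ni p\longmapsto\sum_{i:\,u_i\in\Gamma u_0}p(u_i)
$$

is a global feature of bounded order. It vanishes on $f$ and is positive on the $K$-average of $f$. It is therefore not fixed by $K$. ∎

**Lemma 4.** *There is a constant $C=C(K,E)$ such that, for $k\ge1$, the relation $(X,i)\equiv^K_{k+C,\ell+C}(Y,j)$ implies $(X,i)\equiv^{K_*}_{k,\ell}(Y,j)$ for some closed connected subgroup $K_*\subseteq K$ whose commutator subgroup fixes every point of $X$ and $Y$.*

*Proof.* We use induction on the dimension of $K$, and then on its number of components.

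Suppose $K$ is disconnected, with identity component $K^0$. Embed the finite set $K/K^0$ in a feature space. Given a $K^0$-equivariant network, run one copy for each coset $gK^0$, with local maps $g\phi(g^{-1}\cdot)$ and $g\psi(g^{-1}\cdot)$. Encode the states and messages of all copies by Lemma 1(c). The result is a $K$-equivariant network that determines the original one and whose order is larger by a constant. Now apply the induction hypothesis to $K^0$.

Suppose $K$ is connected. If $K'$ fixes both clouds pointwise, take $K_*=K$. Otherwise Lemma 3 gives a global feature with a component $\tau\in E^{\otimes p}$ that is not fixed by $K$, where $p$ is bounded. By hypothesis, $\tau$ has the same value on both clouds.

A $K$-equivariant network can simulate, on these clouds, any network that is equivariant under the stabilizer $K_\tau$. It first computes the global feature. When the value is $g\tau$, it uses the local maps $g\phi(g^{-1}\cdot)$ and $g\psi(g^{-1}\cdot)$, which do not depend on the choice of $g$.

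The group $K_\tau$ has smaller dimension, so the induction hypothesis applies. By (F2), it belongs to one of finitely many conjugacy classes, so the resulting constants are uniformly bounded. ∎

### B.2 Proof of Theorem 4

**From $G$ to a compact group.** The global feature $\tau=\sum_a x_a\otimes x_a$ has the same value on $X$ and $Y$. Its range $E\subseteq V$ is the span of either cloud, and $\tau$ defines an inner product on $E$. The stabilizer $G_\tau$ preserves this inner product. By (F1), its image $Q\subseteq O(E)$ is compact and is also the image of a maximal compact subgroup $K$ of $G_\tau$.

The stabilizer simulation in Lemma 4 shows that $G$-equivariant networks simulate $Q$-equivariant networks with features in tensor powers of $E$. Since $E^{\otimes j}\subseteq V^{\otimes j}$, the order grows by a constant factor.

The constants $C(Q,E)$ are uniformly bounded. To see this, fix a maximal compact subgroup $K_0$ of $G$. After applying one element of $G$ to both clouds, we may assume $K\subseteq K_0$. By maximality, $K$ is then the stabilizer of $\tau$ in $K_0$. By (F2), there are finitely many such $K$ up to conjugacy. Each has finitely many isomorphism classes of submodules $E\subseteq V$.

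**From the compact group to $\mathbb T$.** Apply Lemma 4 to $(Q,E)$ to obtain $K_*$. Let $E_*$ be the subspace of $E$ fixed by $K_*'$. It contains both clouds, and $K_*$ acts on it through a torus. By (F1), some torus $S\subseteq K$ acts on $E_*$ through the same group. After applying another element of $G$, we may assume $S\subseteq\mathbb T$.

It remains to simulate a $\mathbb T$-equivariant network of order $k$ by an $S$-equivariant network with features in tensor powers of $E_*$.

Let $\Omega$ be the set of $\mathbb T$-weights in which some vector of $E_*$ has a nonzero component, and let $M$ be the lattice they generate. The group $M^\perp$ fixes $E_*$ pointwise. So on our clouds, all states and messages of types outside $M$ vanish, and we can drop them.

Each remaining type $\chi$ has norm $O(k)$ and is a sum of $O(k)$ elements of $\Omega$. The constant is uniform because there are finitely many possible sets $\Omega$. Each element of $\Omega$ restricts to an $S$-weight of $E_*$. Hence a feature of type $\chi$ can be stored $S$-equivariantly in $E_*^{\otimes j}\otimes\mathbb C$ with $j=O(k)$. This gives the required simulation. ∎

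## Appendix C. Proofs of the Upper Bounds

Order $O(N)$ always suffices. By Lemma 1(a), one layer of moments gives every node the whole multiset of points.

For the other upper bounds, Lemma 2 and Theorem 4 reduce the task to the following. Assume $(X,i)\equiv^{\mathbb T}_{k,\ell}(Y,j)$, with $k$ of the claimed size and $\ell$ a sufficiently large constant. We must show that $F(X)_i=F(Y)_j$. Note that $x_i=y_j$.

### C.1 A Lattice Criterion

The **support** $I$ of $x\in V$ is the set of nonzero weights in which $x$ has a nonzero component. There are finitely many supports. Let $M_I$ be the lattice generated by $I$, so that the stabilizer of $x$ is $M_I^\perp$.

Choose a base point $x^\circ$ in every $\mathbb T$-orbit and write $x=zx^\circ$. For $\chi\in M_I$, the number $\chi(x):=\chi(z)$ is a well-defined feature of type $\chi$.

Let $X_I$ be the multiset of points of $X$ with support $I$. The **view** of $x\in X_I$ is the pair $(x^\circ,z^{-1}X_I)$. It is $\mathbb T$-invariant, and by Lemma 1(a) it can be computed with scalar messages. The multiset of all views is also computed with scalars, so it is the same for $X$ and $Y$.

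For each support that occurs, choose one view that occurs. Call the nodes having this view **$I$-leaders**. Let $t_I\in\mathbb T$ carry an $I$-leader of $X$ to an $I$-leader of $Y$. Then $t_IX_I=Y_I$. Put

$$
A_I=\{t\in\mathbb T:tX_I=X_I\},\qquad L_I=A_I^\perp\subseteq M_I.
$$

The leaders form one $A_I$-orbit, so

$$
[M_I:L_I]=[A_I:M_I^\perp]\le N. \tag{2}
$$

For $\chi\in L_I$, all $I$-leaders $x$ of a cloud have the same value $\theta_I(\chi):=\chi(x)$. Its value on $Y$ is $\chi(t_I)$ times its value on $X$.

We add an index $*$ for the distinguished node. Set $L_*=M_{\operatorname{supp}x_i}$, $t_*=1$ and $\theta_*(\chi)=\chi(x_i)$. Sums and products over $I$ below include $*$. Let $\omega$ be the largest norm of a weight of $U$.

**Lemma 5.** *Suppose that, for all choices of $\chi_I\in L_I$,*

$$
\Big|\sum_I\chi_I\Big|\le\omega\quad\Longrightarrow\quad\prod_I\chi_I(t_I)=1. \tag{3}
$$

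*Then $F(X)_i=F(Y)_j$ for every target $F$.*

*Proof.* Let $L=\sum_I L_I$. By the case of sum zero in (3), the rule $\sum_I\chi_I\mapsto\prod_I\chi_I(t_I)$ is a well-defined homomorphism on $L$. It is evaluation at some $t\in\mathbb T$.

For every $I$ we have $tt_I^{-1}\in L_I^\perp$. Hence $tX=Y$ as multisets and $tx_i=y_j$. It follows that $F(Y)_j=tF(X)_i$.

The group $L^\perp$ fixes $x_i$ and preserves the multiset $X$, so it fixes $F(X)_i$. All weights in $F(X)_i$ therefore lie in $L$. They have norm at most $\omega$, so by (3) the element $t$ acts trivially on them. ∎

### C.2 Upper Bound in Theorem 2

Here $\omega=0$ and $\nu\ge n+1$, where $n=n(V)$. Call a family $(\chi_I)$ with sum zero a *relation*.

Suppose a relation has at most $n+1$ nonzero terms. Then $\prod_I\theta_I(\chi_I)$ is a scalar that one message can evaluate on a tuple of leaders. The receiving node plays the role of $*$ if that index occurs. Otherwise the receiver is one of the leaders, and it broadcasts the result. Comparing the values at $(X,i)$ and $(Y,j)$ gives (3) for this relation.

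Now take any relation and any prime $p$. The space $L/pL$ has dimension at most $n$, so it is spanned by the lattices $L_I$ from a set $B$ of at most $n$ indices. Their sum has finite index $u$ in $L$, and $u$ is prime to $p$.

For $I\notin B$, the vector $u\chi_I$ lies in that sum. So $u$ times our relation is a sum of relations, each supported on $B$ and at most one more index. It follows that $\big(\prod_I\chi_I(t_I)\big)^u=1$.

Thus $\prod_I\chi_I(t_I)$ has finite order, and that order is divisible by no prime. This proves (3). ∎

### C.3 Upper Bounds in Theorems 1 and 3

Assume the $n=n(V)$ weight lines are independent. Put $\rho=0$ if $n\le2$. Otherwise put $\rho=C_1\sqrt N$, with $C_1$ a sufficiently large constant. We prove (3) using pairwise messages of order $O(1+\rho)$.

**Short characters.** Let $\Lambda$ be the lattice generated by all vectors of norm at most $\rho$ in the lattices $L_I$ with $I\ne*$. The leaders broadcast $\theta_I(\chi)$ for these short vectors.

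For each $\lambda\in\Lambda$, fix an expression of $\lambda$ in the short vectors. The corresponding product $\theta(\lambda)$ of broadcast values has type $\lambda$ and modulus one. It is the same on $X$ and $Y$, and any local map can evaluate it.

We will use the following rounding fact. If a lattice of rank at most $n$ is generated by vectors of norm at most $R$, then every point of its real span is within $nR$ of the lattice.

**Groups of supports.** Let $Z$ be the set of weight lines contained in the span of $\Lambda$. Join two of the other lines if some support in $X$ meets both, and call the connected components *blocks*.

Each support either uses only lines of $Z$ or meets exactly one block. Partition the supports into *groups* accordingly: one group for $Z$ and one for each block, discarding empty groups. Put $*$ in the group of $\operatorname{supp}x_i$.

Every group contains a support $J$ such that

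$$
M_I\subseteq\operatorname{span}(M_J+\Lambda)\quad\text{for all supports }I\text{ in the group}. \tag{4}
$$

For the group of $Z$, any $J$ works. If $n\le2$, a block is either one line, or two lines met by a single support, and (4) follows.

Suppose $n\ge3$. By (2) and Minkowski's second theorem, the product of the successive minima of $L_I$ is $O(N)$. Each minimum is at least one, so all but the largest are at most $\rho$. Hence the span of $M_I$ has dimension at most one modulo the span of $\Lambda$. All lines of a block therefore have the same nonzero image in that quotient, and any $J$ in the group satisfies (4).

**Reducing the types.** Let $\chi=\sum_I\chi_I$ have norm at most $\omega$. Fix a group, with $J$ as in (4), and let $\xi$ be the sum of the $\chi_I$ over this group.

For the group of $Z$, the vector $\xi$ lies in the span of $\Lambda$. For the group of a block, the components of $\xi$ on the lines of that block equal those of $\chi$. This is where independence of the lines is used. The other components of $\xi$ lie on lines of $Z$.

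In both cases $\xi$ is within $O(1)$ of the span of $\Lambda$. Rounding gives

$$
\xi=\lambda+\sigma,\qquad\lambda\in\Lambda,\quad|\sigma|=O(1+\rho).
$$

Similarly, (4) and rounding give, for each $I\ne*$ in the group,

$$
\chi_I=\eta_I+\lambda_I+\sigma_I,\qquad\eta_I\in M_J,\quad\lambda_I\in\Lambda,\quad|\sigma_I|=O(1+\rho).
$$

**Two messages.** In both messages below we divide the sum by the number of senders, which is the same in the two clouds.

First, the $I$-leaders send each $J$-leader $u$ the number

$$
\theta_I(\chi_I)\,\eta_I(u)^{-1}\,\theta(\lambda_I)^{-1},
$$

which has type $\sigma_I$. A local map at $u$ can now evaluate $\theta_I(\chi_I)$ for every $I\ne*$ in the group.

Second, the $J$-leaders send every node $v$ with the support of $x_i$ the number

$$
\theta(\lambda)^{-1}\prod_{I\text{ in the group}}\theta_I(\chi_I),
$$

where $\theta_*(\chi_*)$ is evaluated as $\chi_*(v)$. This number has type $\sigma$.

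Both messages have order $O(1+\rho)$. The second has the same value at $(X,i)$ and $(Y,j)$, so the product of the $\chi_I(t_I)$ over the group is one. Multiplying over all groups gives (3).

This proves the upper bounds in Theorem 1. If $r(G)\le1$, then $m(V)=n(V)\le1$ for every $V$, which gives the upper bound in Theorem 3. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Two Lemmas

Our clouds are unions of **classes**. The classes $X_a$ and $Y_a$ are finite subsets of one $\mathbb T$-orbit $O_a$, whose points have stabilizer $M_a^\perp$. Every point of class $a$ is repeated $c_a$ times.

For the nonzero classes we take the $c_a$ to be distinct constants. An invertible linear map carrying one cloud to another must then respect the classes. We pad the clouds to size $N$ with a class of zeros, which does not affect the hypotheses below. Write $\mathbb T[q]=\{t:t^q=1\}$.

**Lemma 6.** *There is a constant $C$, depending only on $G$ and the $M_a$, for which the following holds. Suppose that every set $J$ of at most $\nu$ classes satisfies these two conditions.*

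*(i) For $a\in J$, $x\in X_a$, $Z\in\{X,Y\}$ and $z\in Z_a$, some $t\in\mathbb T$ has $tx=z$ and $tX_b=Z_b$ for all $b\in J$.*

*(ii) The group $\mathbb T[q]$ preserves $X_b$ for all $b\in J$, for some $q\ge Ck$ that annihilates the torsion of every $\widehat{\mathbb T}/M_a$.*

*Then for every network of order $k$ there are $\mathbb T$-equivariant maps $f_a$ on $O_a$ such that each node $z$ of class $a$, in either cloud, has state $f_a(z)$.*

*Proof.* We use induction on the layers. The claim holds for the inputs.

Fix $x\in X_a$ and classes $b_2,\dots,b_\nu$. Let $v$ be the sum of the messages to $x$ from tuples in these classes, and let $J=\{a,b_2,\dots,b_\nu\}$.

By (ii) and the induction hypothesis, $v$ is fixed by $\mathbb T[q]\cap M_a^\perp$. So its weights lie in $M_a+q\widehat{\mathbb T}$.

Write $\widehat{\mathbb T}/M_a$ as a free part plus torsion. The image of such a weight has zero torsion part. Its free coordinates are multiples of $q$ of size $O(k)$, so they vanish if $C$ is large. Thus all weights of $v$ lie in $M_a$, and $v$ is fixed by the whole stabilizer of $x$.

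The rule $tx\mapsto tv$ therefore defines an equivariant map on $O_a$. By (i), it gives the corresponding sum of messages at every node of class $a$ in both clouds. Summing over $b_2,\dots,b_\nu$ and applying the update completes the induction. ∎

In particular, under these hypotheses the network gives the same scalar outputs on $X_a$ and $Y_a$.

**Lemma 7.** *Let $P_a\subset V$ be finitely many weight planes with pairwise nonparallel weights. Let $D\subseteq G$ consist of the elements that map every $P_a$ isometrically to itself. Let $\bar D$ and $\bar{\mathbb T}$ be the images of $D$ and $\mathbb T$ in $\prod_a O(P_a)$. Then $\bar{\mathbb T}$ is the identity component of $\bar D$, and the index $b=[\bar D:\bar{\mathbb T}]$ is finite.*

*Proof.* The group $D$ is algebraic and contains $\mathbb T$. By (F1), $\bar D$ is compact and is the image of a maximal compact subgroup of $D$ containing $\mathbb T$. Hence $\bar{\mathbb T}$ is a maximal torus of $\bar D$. The identity component of $\bar D$ is abelian, so it equals $\bar{\mathbb T}$. ∎

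We identify each weight plane with $\mathbb C$. A linear map that carries one regular polygon in the unit circle, with at least three vertices, onto another is an isometry, because it preserves the second moment.

### D.2 Order $\Omega(N)$

Let $w_1,\dots,w_c$ be a minimal dependent set of weights, with $c>\nu$. Choose weight planes $P_a$ for them, and an integer relation $\sum_a\lambda_aw_a=0$ with all $\lambda_a\ne0$. For $|\theta|=1$, define a cloud $X^\theta$ by

$$
X_1^\theta=\{z\in P_1:z^q=\theta\},\qquad X_a^\theta=\{z\in P_a:z^q=1\}\quad(a\ge2).
$$

We take $q=\Theta(N)$ to be a multiple of the fixed torsion orders in Lemma 6.

Any $\nu$ of the weights are independent, so $\mathbb T$ rotates the corresponding planes independently. This gives (i) for any two of these clouds. The group $\mathbb T[q]$ preserves every class, which gives (ii) when $k\le q/C$.

If $tX^\theta=X^{\theta'}$ for some $t\in\mathbb T$, the relation gives $(\theta'/\theta)^{\lambda_1}=1$. So the clouds meet infinitely many $\mathbb T$-orbits.

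An element of $G$ carrying one of these clouds to another lies in $D$. By Lemma 7, each $G$-orbit accounts for at most $b$ of the $\mathbb T$-orbits. Hence two of the clouds are inequivalent under $G$ and permutations.

An invariant function separates these two clouds, and it can be chosen continuous if $G$ is compact. By Lemma 6, no network of order at most $q/C$ computes it or approximates it arbitrarily well.

If $m(V)>n(V)$, one weight from each line gives a dependent set, and a minimal dependent subset has at least three elements. This proves the linear lower bounds in Theorems 1 and 2.

If $\nu\le r(G)$, take $\nu$ independent characters and their sum, and let $V$ be a feature space containing these weights. This proves the last assertion of Theorem 2. ∎

### D.3 Order $\Omega(\sqrt N)$

Let $\nu=2$, and let $P_1,P_2,P_3$ be weight planes with independent weights. Then $\mathbb T$ rotates them independently. Fix an integer $e>b$, with $b$ from Lemma 7. Let $R$ be the group of $eq$-th roots of unity. For $\theta^e=1$, define $X^\theta$ by the three classes

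$$
\begin{aligned}
X_{12}&=\{(z_1,z_2)\in R^2:z_1^q=z_2^q\}\subset P_1\oplus P_2,\\
X_{23}&=\{(z_2,z_3)\in R^2:z_2^q=z_3^q\}\subset P_2\oplus P_3,\\
X_{31}^\theta&=\{(z_3,z_1)\in R^2:z_3^q=\theta z_1^q\}\subset P_3\oplus P_1.
\end{aligned}
$$

Each class has $eq^2$ distinct points. So we can take $q=\Theta(\sqrt N)$, again a multiple of the fixed torsion orders. The group $\mathbb T[q]$ preserves every class, which gives (ii) when $k\le q/C$.

To check (i), note that corresponding classes of two clouds are cosets of the same subgroup of $R^2$. Rotate the two planes of the first class so that $x$ goes to $z$. This matches the first class. A second class involves the remaining plane. We match it by a rotation of that plane in $R$, which is possible because $z\mapsto z^q$ maps $R$ onto the $e$-th roots of unity.

If rotations $t_1,t_2,t_3$ carry $X^\theta$ to $X^{\theta'}$, then $t_1^q=t_2^q=t_3^q$, and so $\theta=\theta'$. The $e$ clouds therefore lie in distinct $\mathbb T$-orbits.

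An element of $G$ carrying one cloud to another preserves the span of each class. For $q\ge3$ these spans are the pairwise sums of the planes, so it preserves each $P_a$. It also preserves the projection $R\subset P_a$ of a class, so it lies in $D$.

Since $e>b$, two of the clouds are inequivalent under $G$ and permutations. We conclude as in §D.2. This completes the proof of Theorem 1. ∎

### D.4 Lower Bound in Theorem 3

Let $\alpha,\beta$ be two elements of a basis of $\widehat{\mathbb T}$. Put $s=\nu+1$ and $w_a=\alpha+a\beta$ for $0\le a\le s$. These weights are primitive and pairwise nonparallel. Let $V$ be a feature space containing weight planes $P_a$ for them. With $b$ from Lemma 7, put

$$
U=\bigoplus_{j=0}^{2b}V^{\otimes j}.
$$

**The cloud.** For $p>s$, Bertrand's postulate gives distinct primes $p_1,\dots,p_s$ between $p$ and $2^sp$. Set $q_0=p_1\cdots p_s$ and $q_a=q_0/p_a$ for $a\ge1$. Define

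$$
X_a=\{z\in P_a:z^{q_a}=1\}\qquad(0\le a\le s).
$$

The cloud has $O(p^s)$ points, so we can take $p=\Theta(N^{1/s})$.

**What a network computes.** Identify $\bar{\mathbb T}$ with a two-dimensional torus through $(\alpha,\beta)$. For $1\le c\le s$, let $\Gamma_c$ be the subgroup of order $p_c$ in the circle $\ker w_c\subset\bar{\mathbb T}$.

For $a\ne c$, the determinant $c-a$ of $(w_a,w_c)$ is prime to $p_c$. So $w_a$ is injective on $\Gamma_c$. It follows that $\Gamma_1\cdots\Gamma_s$ preserves every class and acts transitively on each. This gives (i) with $Y=X$.

Any set of at most $\nu$ classes omits some $c\in\{1,\dots,s\}$, and $\mathbb T[p_c]$ preserves every class other than $X_c$. There is no torsion, because the weights are primitive. This gives (ii) when $k\le p/C$.

Fix $x\in X_0$. By Lemma 6, the output of any such network at $x$ is fixed by the connected group $\ker\alpha$.

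**A target it misses.** Let $\Sigma\subseteq G$ be the group that fixes $x$ and preserves the multiset $X$. It lies in $D$.

If $t\in\mathbb T\cap\Sigma$, then $\alpha(t)=1$ and $\beta(t)^{aq_a}=1$ for $1\le a\le s$. The integers $aq_a$ have greatest common divisor one, since a prime dividing $q_1$ is some $p_c$, and $p_c$ does not divide $cq_c$. Hence $\beta(t)=1$.

So the image of $\Sigma$ in $\bar D$ meets $\bar{\mathbb T}$ trivially and has at most $b$ elements.

Fix $y\in X_1$, and let $v\in U$ consist of the moments of the set $\Sigma y$ up to degree $2b$. Then $v$ is fixed by $\Sigma$. By Lemma 1(b), $v$ is not fixed by $\ker\alpha$, because that group rotates $y$.

Assign the value $gv$ to the nodes $gx$ with $g\in\Sigma$, and zero to the other nodes of $X$. This assignment extends equivariantly to the orbit of $X$, and then to a target. If $G$ is compact, Tietze extension and averaging make the target continuous.

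The value of this target at $x$ has positive distance from the subspace fixed by $\ker\alpha$. So no network of order at most $p/C$ computes it or approximates it arbitrarily well. Since $p=\Theta(N^{1/(\nu+1)})$, Theorem 3 follows. ∎
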